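# Sharp Bounds for Curvature-Guided Safety Filters: Exact Worst-Case Loss and Fourth-Order Performance without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hessian-weighted safety filter moves an unsafe action to the nearest safe one, measuring distance by the curvature of the action-value function. Lin and Xu bounded the resulting loss of value by a quantity that is cubic in the size of the correction. We sharpen their theorem in three ways. (i) We compute the exact worst-case loss for every closed safe set and every weighting matrix. It is of fourth order on convex sets, with optimal constant 1/8. (ii) On an arbitrary closed set, the mean loss is also of fourth order whenever the offset between the set and the nominal action has a density of bounded variation. (iii) No filter using the same information improves the mean guarantee by more than an absolute constant, in any dimension above one and for any parameter values. The upper bounds need no concavity away from the nominal action. We also treat actuator limits, characterize when the filter is guaranteed to match or beat Euclidean projection, and reduce the effect of a Hessian error $\rho$ from $\sqrt\rho$ to $\rho^2$.

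## I. INTRODUCTION

Learned controllers are increasingly placed in vehicles and robots, where one constraint violation can be costly. A safety filter supervises such a controller and replaces any action that would leave the safe region. Filters based on control barrier functions [2] or on prediction [3] usually choose the replacement by projection.

Every admissible replacement is safe, but replacements differ in long-term value. Gros, Zanon and Bemporad [4] therefore optimize the action-value function $Q$ over the admissible set, and Autenrieb et al. [5] learn the future cost of intervention. Lin and Xu [1] keep a single projection and weight it by the Hessian of $Q$. Their main theorem compares the filtered action $u_W$ with the best safe action $u^*$:
$$
Q(x,u^*)-Q(x,u_W)\le \frac{L_2D^3}{3\mu^3}. \tag{1}
$$
Here $L_2$ is a Lipschitz constant of the Hessian, $\mu^2$ is a lower bound on the curvature, and $D$ bounds the correction. We know of no later improvement of (1).

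Neighbouring results cover parts of the problem. For a convex set and strongly concave $Q$, the filter is one projected Newton step, so a fourth-order loss follows from standard local analysis [6]. We claim no novelty for the order in that case. Exact worst-case analyses under a Lipschitz Hessian are available for univariate functions [7]. In statistical decision making, regret quadratic in a model error is usually derived from margin or growth conditions [8], [9], and the local curvature of averaged regret has been studied for linear objectives [10].

The closest estimate to our mean bound is that of Carlier, Delalande and Mérigot [11]. They control the integrated oscillation of the gradient of a convex function through its Laplacian, with a factor exponential in the dimension. These works do not determine the loss of the filter on a general nonconvex set, which is the setting of (1).

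This paper makes three contributions.

1. We replace (1) by an **exact formula**, under weaker assumptions (Theorem 1). The value in (1) is reached only when two projections tie and lie at least $60^\circ$ apart.
2. We prove a **fourth-order mean bound for every closed safe set** (Theorem 3) and a matching lower bound (Theorem 4). For $m\ge2$ inputs, a fixed weight and an offset density of total variation at most $\nu$, the minimax mean loss is, up to absolute constants,
$$
\min\Big\{\frac{L_2D^3}{\mu^3},\ (m+D\nu)\frac{L_2^2D^4}{\mu^6}\Big\}.
$$
3. We extend the analysis to actuator limits, to the comparison with Euclidean projection, and to learned weights (Theorems 5–7).

**Paper Organization:** Section II fixes the setting. Section III proves the bounds for the exact Hessian, and Section IV allows a learned one. Section V works through an example, and Section VI concludes.

## II. BACKGROUND

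### A. Action-Value Function

Let $Q(x,u)$ be the discounted return from applying $u\in\mathbb R^m$ at state $x$. The nominal action $u_{\rm ref}$ is an unconstrained maximizer of $Q(x,\cdot)$. Our proofs, like those of [1], use only that $\nabla_uQ(x,u_{\rm ref})=0$. Put
$$
W=-\nabla_u^2Q(x,u_{\rm ref}),\qquad F(v)=Q(x,u_{\rm ref})-Q(x,u_{\rm ref}+v).
$$
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_W^2=v^\top Wv$.

### B. Safety Filter

The admissible inputs form a nonempty closed set $\mathcal U(x)$, typically $\{u: f(x,u)\in\mathcal X_{\rm safe}\}$ for dynamics $f$. The filter of [1] returns any
$$
u_W\in\arg\min_{u\in\mathcal U(x)}\|u-u_{\rm ref}\|_W .
$$
Let $\delta=\|u_W-u_{\rm ref}\|_W$. Let $u_I$ be a Euclidean projection of $u_{\rm ref}$, and let $u^*$ maximize $Q(x,\cdot)$ on $\mathcal U(x)$.

A *second-order filter* is any rule, possibly randomized, that selects a point of $\mathcal U(x)$ from the data $(u_{\rm ref},W,\mathcal U(x))$. All such rules have the same safety guarantee. Random data and selections are assumed measurable.

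### C. Assumptions behind the Cubic Bound

Let $\mathcal S=\{u:\|u-u_{\rm ref}\|_W\le D\}$. Bound (1) is proved in [1] under two assumptions.

- **A1. Lipschitz Hessian.** The map $u\mapsto\nabla^2_uQ(x,u)$ is $L_2$-Lipschitz.
- **A2. Strong Concavity.** The points $u_W,u_I,u^*$ lie in $\mathcal S$, and $\nabla_u^2Q\preceq-\mu^2I$ on $\mathcal S$.

We weaken the second to the following.

- **A2′. Curvature at One Point.** $W\succeq\mu^2I$ and $\delta\le D$.

The *loss* of a safe action $u$ is
$$
\Gamma(u)=\max_{u'\in\mathcal U(x)\cap\mathcal S}Q(x,u')-Q(x,u).
$$
Whenever $u^*\in\mathcal S$, and in particular under A2, $\Gamma(u_W)$ is the left side of (1). We abbreviate
$$
\mathcal V=(\mathcal U(x)\cap\mathcal S)-u_{\rm ref},\qquad \varepsilon=\frac{L_2D^2}{2\mu^3},\qquad \eta=\frac{L_2D}{\mu^3}.
$$
The right side of (1) equals $\tfrac23\varepsilon D$.

## III. SHARP PERFORMANCE BOUNDS

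### A. Motivation: Beyond Separate Remainder Estimates

The proof of (1) bounds the Taylor remainders at $u_W$ and $u^*$ separately, although only their difference matters. We begin by finding the largest possible difference.

For $a,b\in\mathbb R^m$ at angle $\theta\in[0,\pi]$, with $\theta=\pi$ if either vector vanishes, define
$$
d(a,b)=\frac16\begin{cases}\sqrt{\|a\|^6+\|b\|^6-2\|a\|^3\|b\|^3\cos3\theta},&\theta<\pi/3,\\[2pt] \|a\|^3+\|b\|^3,&\theta\ge\pi/3.\end{cases}
$$

**Lemma 1 (Exact Two-Point Remainder).** Among all $R\in C^2(\mathbb R^m)$ with 1-Lipschitz Hessian and with $R$, $\nabla R$, $\nabla^2R$ zero at the origin, the maximum of $R(a)-R(b)$ is $d(a,b)$.

*Proof.* If $m=1$, add a dummy coordinate. Every admissible $R$ satisfies $\|\nabla R(v)\|\le\frac12\|v\|^2$.

*Small angles.* Let $\theta<\pi/3$. Identify a plane containing $0,a,b$ with $\mathbb C$, so that $a>0$ and $\arg b=\theta$. Then $d(a,b)=|a^3-b^3|/6$.

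The segment from $a^3$ to $b^3$ avoids $(-\infty,0]$. Its principal cube root $z(s)=((1-s)a^3+sb^3)^{1/3}$ joins $a$ to $b$ and satisfies $3z^2z'=b^3-a^3$. Hence
$$
R(a)-R(b)\le\int_0^1\tfrac12|z|^2|z'|\,ds=d(a,b).
$$
For equality, let $Z:\mathbb R^m\to\mathbb C$ be the orthogonal projection onto the plane. Choose $|\omega|=1$ with $\omega(a^3-b^3)=|a^3-b^3|$, and set $R(v)=\frac16\operatorname{Re}(\omega Z(v)^3)$. Its third derivative is the form $\operatorname{Re}(\omega Z(v_1)Z(v_2)Z(v_3))$, which has norm at most one.

*Large angles.* Let $\theta\ge\pi/3$. The upper bound follows from $|R(v)|\le\|v\|^3/6$. Let $\hat a,\hat b$ be the unit directions of $a,b$, chosen opposite if a vector vanishes. Set
$$
n=\frac{\hat a-\hat b}{\|\hat a-\hat b\|^2},\qquad R(v)=\tfrac16\big(3\langle n,v\rangle\|v\|^2-4\langle n,v\rangle^3\big).
$$
Then $\|n\|\le1$ and $\langle n,\hat a\rangle=-\langle n,\hat b\rangle=\frac12$. Thus $R(a)=\|a\|^3/6$ and $R(b)=-\|b\|^3/6$.

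For a unit vector $e$ and $s=\langle n,e\rangle$, we have $|\nabla^3R[e,e,e]|=|3s-4s^3|\le1$. By Banach's theorem [13], a symmetric multilinear form on a Euclidean space attains its norm at equal arguments. So $R$ is admissible. ∎

### B. Exact Worst-Case Loss

Let $\mathcal Q$ be the class of functions that satisfy A1 and have gradient zero and Hessian $-W$ at $u_{\rm ref}$.

**Theorem 1.** Assume A2′. For every closed $\mathcal U(x)$ and every $a\in\mathcal V$,
$$
\max_{Q\in\mathcal Q}\Gamma(u_{\rm ref}+a)=\max_{b\in\mathcal V}\Big\{L_2\,d(a,b)-\tfrac12\big(\|b\|_W^2-\|a\|_W^2\big)\Big\}. \tag{2}
$$
In particular, for $a=u_W-u_{\rm ref}$, every $Q\in\mathcal Q$ satisfies $\Gamma(u_W)\le\frac23\varepsilon D$ and
$$
\Gamma(u_W)\le\max_{b\in\mathcal V}\Big\{\varepsilon\|b-a\|_W-\tfrac12\big(\|b\|_W^2-\|a\|_W^2\big)\Big\}. \tag{3}
$$

*Proof.* Members of $\mathcal Q$ correspond to $F=\frac12\|\cdot\|_W^2+L_2R$, with $R$ as in Lemma 1. The loss is $\max_{b\in\mathcal V}(F(a)-F(b))$. Exchanging the maxima over $R$ and $b$ gives (2).

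On the convex set $\mathcal S-u_{\rm ref}$ we have $\|v\|\le D/\mu$. Hence $L_2d(a,b)\le L_2D^3/(3\mu^3)$. Since $\|b\|_W\ge\|a\|_W$ when $a$ is the projection, the first bound follows. Integrating $\nabla R$ along the segment from $a$ to $b$ gives
$$
L_2d(a,b)\le\frac{L_2D^2}{2\mu^2}\|b-a\|\le\varepsilon\|b-a\|_W, \tag{4}
$$
which proves (3). ∎

For the projection, (2) equals the right side of (1) exactly when some $b\in\mathcal V$ satisfies $\|a\|=\|b\|=D/\mu$ and $\theta\ge\pi/3$. Both points then have $W$-norm $D$, so the projection has a tie. An example is $W=\mu^2I$ and $\mathcal V=\{\pm(D/\mu)e_1\}$. Any better order must therefore exclude such ties or make them rare.

Concavity does not remove the extremal functions. If $W\succeq(\mu^2+L_2D/\mu)I$, every member of $\mathcal Q$ meets the concavity requirement of A2.

### C. Fourth-Order Analysis Framework

#### 1) Near-Optimality under Quadratic Growth

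With $a=u_W-u_{\rm ref}$, say that the projection has *growth* $t>0$ if
$$
\|b\|_W^2-\|a\|_W^2\ge t\|b-a\|_W^2\qquad\text{for all }b\in\mathcal U(x)-u_{\rm ref}. \tag{5}
$$
Convex sets have growth 1, because $a^\top W(b-a)\ge0$.

**Theorem 2.** Under A1, A2′ and (5),
$$
\Gamma(u_W)\le\frac{\varepsilon^2}{2t}=\frac{L_2^2D^4}{8t\mu^6}. \tag{6}
$$
Conversely, let $m\ge2$, $\eta\le1$ and $W=\mu^2I$. There is a convex $\mathcal U(x)\subset\mathcal S$ on which every second-order filter has expected loss at least $\frac{\varepsilon^2}{2}(1-\frac23\eta^2)$ for some $Q\in\mathcal Q$.

*Proof.* By (3) and (5), $\Gamma(u_W)\le\max_{s\ge0}(\varepsilon s-ts^2/2)=\varepsilon^2/(2t)$.

For the converse, use the coordinates $z=\mu(u-u_{\rm ref})$ and let $\theta=\arcsin(\eta/2)$. Take the safe set $\{\|z\|\le D,\ z_1\ge D\cos\theta\}$ and
$$
F_\pm(z)=\tfrac12\|z\|^2\pm\frac{\eta}{6D}\operatorname{Im}\big((z_1+iz_2)^3\big).
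$$
Both functions define members of $\mathcal Q$ and present the same data to the filter. Their average at any safe point is at least $\frac12D^2\cos^2\theta$. At the safe point with $z_1+iz_2=De^{\mp i\theta}$, the function $F_\pm$ equals $\frac12D^2-\frac16\eta D^2\sin3\theta$. The average of the two losses is therefore at least
$$
D^2\Big(\frac\eta6\sin3\theta-\frac12\sin^2\theta\Big)=D^2\Big(\frac{\eta^2}8-\frac{\eta^4}{12}\Big).
$$
Since $\varepsilon=\eta D/2$, this is the claimed value. ∎

#### 2) Near-Optimality on Arbitrary Closed Sets

We now drop every condition on the shape of the safe set and let the state be random. The total variation of a density $p$ is $\int\|\nabla p\|$, understood in the sense of distributions. It is at most $\sqrt m/s$ for $\mathcal N(0,s^2I)$, and equals perimeter divided by volume for the uniform law on a convex body.

**A3. Random Offset.** The state has coordinates $(\xi,\zeta)$, with $\xi\in\mathbb R^m$, such that the following hold.

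- For each $\zeta$ there are a closed set $K$ and an invertible matrix $T$ with $\mathcal U(x)-u_{\rm ref}(x)=T(K-\xi)$.
- For each $\zeta$, the matrix $M(\xi)=T^\top W(x)T$ is $C^2$ on $\mathbb R^m$, and $I\preceq M\preceq M_0I$. Its first and second derivatives along unit directions have norms at most $M_1$ and $M_2$, where $M_1D<1$.
- Given $\zeta$, the offset $\xi$ has a density of total variation $\nu_\zeta$, and $\mathbb E\nu_\zeta\le\nu$.

Put
$$
\Lambda=M_0+2M_1D+\tfrac12M_2D^2,\qquad \chi=\frac{\Lambda}{(1-M_1D)^2}.
$$
If $W$ does not depend on $\xi$, we may rescale $\xi$ so that $T=W^{-1/2}$, which gives $\chi=1$.

The first condition holds for every closed $\mathcal X_{\rm safe}$ when $f(x,u)=f_0(x)+Bu$, the matrix $B$ has full column rank, and the nominal successor $\bar x=f(x,u_{\rm ref}(x))$ depends bijectively on $x$. To see this, write $\bar x=BT\xi+\zeta$ with $\zeta\perp\operatorname{ran}B$, and take $K=\{y:\zeta+BTy\in\mathcal X_{\rm safe}\}$.

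**Theorem 3.** Assume A3, and let A1 and A2′ hold almost surely. Then
$$
\mathbb E\,\Gamma(u_W)\le\frac\pi2\,\chi\,(m+D\nu)\,\varepsilon^2=\frac{\pi\chi}{8}(m+D\nu)\frac{L_2^2D^4}{\mu^6}. \tag{7}
$$
If the requirement $\delta\le D$ is dropped, the bound holds for the loss restricted to the event $\{\delta\le D\}$.

The bound does not depend on $K$, and the higher-order part of $Q$ may be chosen adversarially at each state. The proof combines two known ideas: semiconcavity of squared distances [15], and Gaussian smoothing of a convex potential, as used in online learning [12].

*Proof.* Fix $\zeta$, and let $p$ be the density of $\xi$. For $y\in K$ define
$$
\phi_y(\xi)=\tfrac12\|y-\xi\|^2_{M(\xi)},\qquad \Psi(\xi)=\min\Big\{\tfrac12D^2,\ \inf_{y\in K}\phi_y(\xi)\Big\}.
$$

*Regularity of the projection cost.* Suppose $\phi_y(\xi)\le D^2/2$ and put $q=y-\xi$, so that $\|q\|\le\|q\|_M\le D$. Then
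$$
\langle\nabla\phi_y(\xi),e\rangle=-e^\top Mq+\tfrac12q^\top(\partial_eM)q. \tag{8}
$$
This gradient has norm at most $\sqrt{M_0}D+\frac12M_1D^2\le\Lambda D$. Each function $\min\{\phi_y,D^2/2\}$ is therefore $\Lambda D$-Lipschitz, and so is $\Psi$.

For every $e\in\mathbb R^m$,
$$
\phi_y(\xi+e)=\tfrac12q^\top M(\xi+e)q-e^\top M(\xi+e)q+\tfrac12e^\top M(\xi+e)e.
$$
Expand $M$ to first order in the first term and to order zero in the second. The errors are at most $\frac14M_2D^2\|e\|^2$ and $M_1D\|e\|^2$, and the third term is at most $\frac12M_0\|e\|^2$. Hence
$$
\Psi(\xi+e)\le\phi_y(\xi)+\langle\nabla\phi_y(\xi),e\rangle+\tfrac\Lambda2\|e\|^2. \tag{9}
$$

*Separation of two candidates.* Suppose $\delta\le D$. Let $y\in K$ correspond to $a=u_W-u_{\rm ref}$, and let $y'\in K$ correspond to a maximizer $b$ in (3). Put
$$
q'=y'-\xi,\qquad\Delta=\phi_{y'}(\xi)-\phi_y(\xi),\qquad w=\nabla\phi_y(\xi)-\nabla\phi_{y'}(\xi).
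$$
By (8),
$$
\langle w,e\rangle=-e^\top M(q-q')+\tfrac12(q-q')^\top(\partial_eM)(q+q').
$$
Since $M\succeq I$ gives $\|Mv\|\ge\|v\|_M\ge\|v\|$, we obtain
$$
\|w\|\ge(1-M_1D)\|q-q'\|_M=(1-M_1D)\|b-a\|_W. \tag{10}
$$

*A pointwise bound.* Let $H_s\Psi(\xi)=\mathbb E\Psi(\xi+\sqrt s\,g)$, where $g$ is a standard Gaussian vector. Set
$$
\sigma=\sqrt{\pi/2}\;\frac{\varepsilon}{1-M_1D},\qquad e=\sigma g.
$$
Apply (9) to $y'$ when $\langle w,e\rangle>0$ and to $y$ otherwise. As $\phi_y(\xi)=\Psi(\xi)$,
$$
\Psi(\xi+e)\le\Psi(\xi)+\langle\nabla\phi_y(\xi),e\rangle+\tfrac\Lambda2\|e\|^2-(\langle w,e\rangle-\Delta)\mathbf 1_{\{\langle w,e\rangle>0\}}.
$$
Taking expectations gives
$$
H_{\sigma^2}\Psi(\xi)\le\Psi(\xi)+\frac{\Lambda m\sigma^2}{2}-\frac{\sigma\|w\|}{\sqrt{2\pi}}+\frac\Delta2.
$$
This includes the case $w=0$, where (10) forces $\Delta=0$. By (3) and (10),
$$
\Gamma(u_W)\le\sqrt{2/\pi}\,\sigma\|w\|-\Delta\le\Lambda m\sigma^2+2\big(\Psi-H_{\sigma^2}\Psi\big)(\xi). \tag{11}
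$$
Where $\delta>D$, the function $\Psi$ takes its maximum value, so the right side of (11) is nonnegative.

*Averaging.* For $s>0$, the field $\nabla H_s\Psi$ is smooth, has bounded divergence, and has norm at most $\Lambda D$. The heat equation and integration by parts give
$$
\Big|\frac{d}{ds}\int p\,H_s\Psi\Big|=\frac12\Big|\int p\,\operatorname{div}\nabla H_s\Psi\Big|\le\tfrac12\Lambda D\nu_\zeta.
$$
Also $H_s\Psi\to\Psi$ uniformly as $s\to0$. Integrating over $s\in(0,\sigma^2]$ shows that the right side of (11) has mean at most $\Lambda\sigma^2(m+D\nu_\zeta)$. Averaging over $\zeta$ proves (7). ∎

The mean loss is what determines closed-loop performance. Suppose that $Q$ solves the constrained Bellman equation
$$
Q(x,u)=r(x,u)+\gamma\,\mathbb E[V(x')\mid x,u],\qquad V(x)=\max_{u\in\mathcal U(x)}Q(x,u),
$$
with $V$ bounded and $0<\gamma<1$. Suppose also that $u^*\in\mathcal S$ along the filtered trajectory. The usual telescoping argument [17] gives
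$$
\mathbb EV(x_0)-\mathbb E\sum_{k\ge0}\gamma^kr(x_k,u_k)=\sum_{k\ge0}\gamma^k\,\mathbb E\,\Gamma(u_k).
$$
If Theorem 3 applies at every step with the same constants, the filter is within $(1-\gamma)^{-1}$ times the bound (7) of the optimal safe policy.

#### 3) Can Another Filter Do Better?

The next result shows that the terms $m$ and $D\nu$ in (7) are both necessary. It also shows that the cubic bound takes over at the right scale.

**Theorem 4.** There is an absolute constant $c_0>0$ with the following property. For all $m\ge2$ and $L_2,\mu,D,\nu>0$, some random instance satisfies A1, A2 and A3 with $\chi=1$, and the output $u$ of every second-order filter obeys
$$
\mathbb E\,\Gamma(u)\ge c_0\min\{\varepsilon D,\ (m+D\nu)\varepsilon^2\}.
$$
In this instance, $Q(x,\cdot)$ is strongly concave on all of $\mathbb R^m$.

*Proof.* Take $W=\mu^2I$, $u_{\rm ref}=\xi/\mu$ and $\mathcal U=K/\mu$. In the coordinates $z=\mu(u-u_{\rm ref})$, the safe set is $K-\xi$. Both constructions below satisfy $\operatorname{dist}(\xi,K)\le D$ almost surely.

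*Near-ties force a loss.* Put $\tau=\varepsilon/648$. Let $\mathcal T$ be the event that $K-\xi$ contains a point $a$ of least norm and a point $b$ with
$$
\tfrac D3\le\|a\|\le\|b\|\le D,\qquad \|b\|^2-\|a\|^2\le\tau D,\qquad |\langle a,b\rangle|\le\tfrac12\|a\|\|b\|.
$$
Outside $\mathcal T$, let $F(z)=\frac12\|z\|^2$. On $\mathcal T$, let an independent fair coin $\zeta$ select $w\in\{a,b\}$, and set
$$
F(z)=\tfrac12\|z\|^2+\frac{L_2}{6\mu^3}\|P_wz\|^3, \tag{12}
$$
where $P_w$ is the orthogonal projection onto $w^\perp$.

The function $\|\cdot\|^3/6$ is convex and has a 1-Lipschitz Hessian [14]. Thus A1 holds and $\nabla_u^2Q\preceq-\mu^2I$ everywhere. Since $F(z)\ge\frac12\|z\|^2$ and $F(w)\le D^2/2$, we have $u^*\in\mathcal S$. So A2 holds.

The filter's output $z$ does not depend on the coin. The lines $\mathbb Ra$ and $\mathbb Rb$ meet at an angle of at least $\pi/3$, so $\mathbb Rz$ makes an angle of at least $\pi/6$ with one of them. For that choice of $w$, we have $\|P_wz\|\ge\|z\|/2\ge D/6$, and
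$$
F(z)-F(w)\ge\tfrac12\|a\|^2+\tau D-\tfrac12\|b\|^2\ge\tfrac12\tau D.
$$
The loss is always nonnegative. Therefore
$$
\mathbb E\,\Gamma(u)\ge\tfrac14\tau D\,\mathbb P(\mathcal T). \tag{13}
$$

*Near-ties from the dimension.* Let $\xi$ be Gaussian with total variation at most $\nu$. Let $\Pi$ be an independent homogeneous Poisson process with one expected point per ball of radius $D/2$. Put
$$
K=\Pi\cup\{y:\operatorname{dist}(y,\Pi)\ge D\}.
$$
This set is closed, and every point of $\mathbb R^m$ is within $D$ of it.

With probability $1/(2\mathrm e)$, the open ball of radius $D/2$ about $\xi$ contains exactly two points of $\Pi$. It then contains no other point of $K$. The two points are independent and uniform in the ball, so their radii and directions about $\xi$ are independent.

The squared cosine of their angle has the law of $g_1^2/\|g\|^2$, which is at most $g_1^2/(g_1^2+g_2^2)$. The angle condition therefore has probability at least $1/3$.

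Each radius lies in $[2^{-1/m}D/2,\,D/2]$ with probability $1/2$. This interval lies above $D/3$ and has length at most $D/(2m)$. Divide it into $N=\lceil D/(2m\tau)\rceil$ equal pieces. By Cauchy–Schwarz, both radii fall in the same piece with probability at least $1/(4N)$, and their squares then differ by at most $\tau D$. Hence
$$
\mathbb P(\mathcal T)\ge\frac1{24\mathrm e}\min\{1,\ m\tau/D\}. \tag{14}
$$
By Fubini's theorem, (14) holds for some fixed realization of $K$.

*Near-ties from a concentrated offset.* Suppose $D\nu\ge60$, and put $s=3/\nu\le D/20$. Take
$$
K=\{\tfrac D2e_1,\tfrac D2e_2\}+\operatorname{span}(e_3,\dots,e_m).
$$
Let $\xi$ be uniform on $[-s,s]^2\times[-ms,ms]^{m-2}$. Its total variation is $2/s+(m-2)/(ms)\le\nu$.

The least-norm points of the two components of $K-\xi$ are $\frac D2e_i-\xi_1e_1-\xi_2e_2$, for $i=1,2$. Their norms lie in $[3D/7,4D/7]$, and each is within angle $\arcsin(1/7)<\pi/12$ of $e_i$. Their squared norms differ by $D|\xi_1-\xi_2|$. Hence
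$$
\mathbb P(\mathcal T)\ge\mathbb P(|\xi_1-\xi_2|\le\tau)\ge\min\{1,\ \tau\nu/6\}. \tag{15}
$$

Use (14) if $D\nu\le30m$ and (15) otherwise. In both cases, $\mathbb P(\mathcal T)$ is at least an absolute constant times $\min\{1,(m+D\nu)\varepsilon/D\}$. Substituting in (13) finishes the proof. ∎

#### 4) Near-Optimality under Actuator Limits

Actuator limits need not move with the offset, so they can violate A3. A fourth-order bound still holds with high probability. The argument adapts the measure-contraction idea from metric geometry [16].

**Theorem 5.** Suppose that, given $\zeta$, the matrix $W$ is constant and
$$
\mathcal U(x)-u_{\rm ref}=W^{-1/2}\big((K-\xi)\cap C\big).
$$
Here $K$ is closed, $C$ is closed and convex with $0\in C$, and $\xi$ has a density as in A3. Let A1 and A2′ hold almost surely. For $0<t<1$, the projection has growth $t$ with probability at least $1-t(m+D\nu)$. Consequently, for $0<\alpha<1$, with probability at least $1-\alpha$,
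$$
\Gamma(u_W)\le\frac{m+D\nu}{\alpha}\cdot\frac{\varepsilon^2}{2}. \tag{16}
$$

*Proof.* Fix $\zeta$. First suppose that $K$ is locally finite.

*Shrinking the cells.* Put $C_s=\frac{1-s}{1-t}C$ for $0\le s\le t$. Assign to $\xi$ the nearest $y\in K$ with $y-\xi\in C_0$, if one exists, breaking ties by a fixed enumeration. Let $Z_y$ be the set of $\xi$ that are assigned to $y$ and lie within distance $D$ of it. Since $C\subset C_0$, these disjoint cells have total probability one.

Define $Z_y^s=(1-s)Z_y+sy$. Take $\xi\in Z_y$, $a=y-\xi$ and $\xi'=\xi+sa$. Then $y-\xi'=(1-s)a\in C_s$. If $y'\in K$ and $y'-\xi'\in C_s$, convexity gives $b=y'-\xi\in C_0$, so $\|b\|\ge\|a\|$. Therefore
$$
\|y'-\xi'\|^2-\|y-\xi'\|^2=(1-s)(\|b\|^2-\|a\|^2)+s\|b-a\|^2\ge s\|y'-y\|^2.
$$
For $s>0$, the point $y$ is thus determined by $\xi'$, so the sets $Z_y^s$ are disjoint. Since $C_t=C$, growth $t$ holds on $\bigcup_yZ_y^t$.

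*Probability of the shrunken cells.* For a smooth density $p$, put
$$
J(s)=\sum_y\int_{Z_y}p(\xi+s(y-\xi))\,d\xi=(1-s)^{-m}\,\mathbb P\Big(\bigcup_yZ_y^s\Big).
$$
A change of variables and disjointness give
$$
|J(t)-J(0)|\le\int_0^tD(1-s)^{-m}\sum_y\int_{Z_y^s}\|\nabla p\|\,d\xi\,ds\le tD\nu_\zeta(1-t)^{-m}.
$$
Hence
$$
\mathbb P\Big(\bigcup_yZ^t_y\Big)\ge(1-t)^m\,\mathbb P\Big(\bigcup_yZ_y\Big)-tD\nu_\zeta.
$$
The cells do not depend on $p$, so mollification extends this inequality to densities of bounded variation. For our density, its right side is at least $1-t(m+D\nu_\zeta)$.

*General closed sets.* Let $K_j\subset K$ be a locally finite $1/j$-net, and let $C^j$ be the closed $1/j$-neighbourhood of $C$. Put $A_j=(K_j-\xi)\cap C^j$ and $A=(K-\xi)\cap C$. Every point of $A$ is within $1/j$ of $A_j$, and every subsequential limit of points $a_j\in A_j$ lies in $A$.

If growth $t$ holds for infinitely many $A_j$, a subsequence of their least-norm points converges. Passing to the limit in (5) gives growth $t$ for $A$. Apply the locally finite case with radius $D+1/j$, use the reverse Fatou lemma, and average over $\zeta$. This proves the first claim. Theorem 2 with $t=\alpha/(m+D\nu)$ gives (16). ∎

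#### 5) Exactly When Is the Weighted Projection No Worse than the Euclidean One?

Let $a=u_W-u_{\rm ref}$, $b=u_I-u_{\rm ref}$ and $\Delta_I=\frac12(\|b\|_W^2-\|a\|_W^2)$. Theorem 2 of [1] gives the sufficient condition $\Delta_I\ge L_2D^3/(3\mu^3)$. Lemma 1 yields the exact threshold.

**Theorem 6.** The inequality $Q(x,u_W)\ge Q(x,u_I)$ holds for all $Q\in\mathcal Q$ if and only if $\Delta_I\ge L_2d(a,b)$. Under A2′ and (5), with $u_I\in\mathcal S$, it suffices that $\Delta_I\ge L_2^2D^4/(2t\mu^6)$.

*Proof.* By Lemma 1, the minimum of $F(b)-F(a)$ over $\mathcal Q$ is $\Delta_I-L_2d(a,b)$. By (4) and (5), $L_2d(a,b)\le\varepsilon\sqrt{2\Delta_I/t}$. This is at most $\Delta_I$ once $\Delta_I\ge2\varepsilon^2/t$. ∎

## IV. LEARNED WEIGHTING MATRICES

In applications the filter uses an estimate $\hat W$ with $\|\hat W-W\|\le\rho$ and returns $\hat u_W$. Theorem 3 of [1] adds $G\sqrt{2\rho}\,D/\mu^2$ to (1), where $G$ bounds $\|\nabla_uQ\|$ on $\mathcal S$. Its proof uses inequality (5) with $t=1$, which is the convex case.

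In this section, read $\mathcal S$, A2′, A3 and (5) with $\hat W$ in place of $W$. Starting from the constants of [1], where $\rho<\mu^2$, it suffices to replace $\mu^2$ by $\mu^2-\rho$ and $D^2$ by $(1+\rho/\mu^2)D^2$. In terms of the new constants, define
$$
\hat\varepsilon=\frac{L_2D^2}{2\mu^3}+\frac{\rho D}{\mu^2}.
$$

**Theorem 7.** Consider all $Q$ that satisfy A1, are stationary at $u_{\rm ref}$, and have $\|\hat W-W\|\le\rho$. Assume A2′.

(a) For $a\in\mathcal V$, the largest loss of $u_{\rm ref}+a$ is
$$
\max_{b\in\mathcal V}\Big\{L_2d(a,b)+\tfrac\rho2\|a-b\|\|a+b\|-\tfrac12\big(\|b\|^2_{\hat W}-\|a\|^2_{\hat W}\big)\Big\}.
$$

(b) We have $\Gamma(\hat u_W)\le\hat\varepsilon D$. Under their respective hypotheses, the bounds (6), (7) and (16), written in terms of $\varepsilon$, hold for $\hat u_W$ with $\hat\varepsilon$ in place of $\varepsilon$.

(c) The lower bound of Theorem 4 holds with $\hat\varepsilon$ for filters that see $\hat W$ instead of $W$.

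*Proof.* Write $F(v)=\frac12\|v\|_{\hat W}^2+\frac12v^\top Ev+L_2R(v)$. The symmetric matrix $E$, with $\|E\|\le\rho$, and the remainder $R$ can be chosen independently.

(a) The matrix $E$ contributes $\frac12(a-b)^\top E(a+b)\le\frac\rho2\|a-b\|\|a+b\|$ to $F(a)-F(b)$. If neither factor vanishes, equality holds when $E/\rho$ is a reflection, or the identity, that sends the direction of $a+b$ to that of $a-b$. Lemma 1 handles $R$.

(b) On $\mathcal S-u_{\rm ref}$, the function $F-\frac12\|\cdot\|^2_{\hat W}$ is at most $\hat\varepsilon D/2$ in absolute value, and is $\hat\varepsilon$-Lipschitz in the $\hat W$-norm. This gives the first claim, and gives (3) with $\hat\varepsilon$. The proofs of (6), (7) and (16) use $Q$ only through (3).

(c) Take $\hat W=\mu^2I$ and add $\frac{\rho}{2\mu^2}\|P_wz\|^2$ to (12). When $\|P_wz\|\ge D/6$, the two terms involving $P_wz$ sum to at least $\hat\varepsilon D/648$. The proof of Theorem 4 then applies with $\tau=\hat\varepsilon/648$. ∎

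**Discussion.** The training error now enters through $\rho^2$ instead of $\sqrt\rho$. This holds at every state for convex sets, and in the mean for arbitrary closed sets under A3. An accuracy of order $\rho\approx L_2D/\mu$ already gives the same order of loss as the exact Hessian.

## V. ANALYTICAL EXAMPLE

Take $m=2$, $W=I$, $\mu=D=1$ and $L_2=0.01$. Let the unsafe actions form the open unit disc, and let $u_{\rm ref}$ be uniform on that disc, so that $\nu=2$. Write $u_{\rm ref}=rn$ with $\|n\|=1$. For $r>0$ the projection is $u_W=n$, and every safe $u$ satisfies
$$
\|u-rn\|^2-\|n-rn\|^2=(1-r)(\|u\|^2-1)+r\|u-n\|^2.
$$
Thus the projection has growth $r$, and $\mathbb E[1/r]=2$. The guarantees compare as follows.

| Result | Quantity | Upper bound |
|---|---|---|
| Cubic bound (1) | $\Gamma$ at every state | $3.34\times10^{-3}$ |
| Theorem 3, without using the obstacle's shape | $\mathbb E\,\Gamma$ | $1.58\times10^{-4}$ |
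| Theorem 2, using the disc | $\mathbb E\,\Gamma$ | $2.5\times10^{-5}$ |

By Theorem 1, the cubic bound can be attained only at the centre of the disc.

## VI. CONCLUSION

We determined the exact worst-case loss of the Hessian-weighted safety filter on every closed safe set. The cubic loss of [1] is caused by near-ties between distant projections. The loss is of fourth order on convex sets, and of fourth order in the mean on every closed set with a random offset. For a fixed weight, the resulting mean guarantee is minimax optimal up to an absolute constant.

The lower bounds concern filters that use second-order data at the nominal action, and do not restrict filters that evaluate $Q$ elsewhere. As in [1], the projection is assumed to be computed globally, which can be hard on nonconvex sets. Whether (7) holds in the mean under actuator limits, and the best constant in (7), are left open.

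## REFERENCES

[1] Z. Lin and L. Xu, "Curvature-guided safety filters: State-dependent Hessian-weighted projection with provable performance bounds," arXiv:2602.12603, 2026.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] K. P. Wabersich and M. N. Zeilinger, "A predictive safety filter for learning-based control of constrained nonlinear dynamical systems," *Automatica*, vol. 129, 2021.

[4] S. Gros, M. Zanon, and A. Bemporad, "Safe reinforcement learning via projection on a safe set: How to achieve optimality?" *IFAC-PapersOnLine*, vol. 53, 2020.

[5] J. Autenrieb, M. Spiller, D. Silvestre, N. Cho, and J. J. Choi, "Non-myopic safety filtering with learned intervention cost-to-go," arXiv:2611.21036, 2026.

[6] J. D. Lee, Y. Sun, and M. A. Saunders, "Proximal Newton-type methods for minimizing composite functions," *SIAM J. Optim.*, vol. 24, 2014.

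[7] A. Rubbens, N. Bousselmi, J. M. Hendrickx, and F. Glineur, "Performance estimation of second-order optimization methods on classes of univariate functions," arXiv:2506.22764, 2025.

[8] Y. Hu, N. Kallus, and M. Uehara, "Fast rates for the regret of offline reinforcement learning," arXiv:2102.00479, 2021.

[9] S. Wang, J. Blanchet, and P. Glynn, "Fast convergence of policy regret in learning stochastic optimal control," arXiv:2605.26361, 2026.

[10] K. Ziliaskopoulos, A. Vinel, and A. E. Smith, "The curvature of regret in contextual linear optimization," arXiv:2610.01980, 2026.

[11] G. Carlier, A. Delalande, and Q. Mérigot, "Quantitative stability of the pushforward operation by an optimal transport map," arXiv:2401.01088, 2024.

[12] J. Abernethy, C. Lee, A. Sinha, and A. Tewari, "Online linear optimization via smoothing," in *Proc. COLT*, 2014.

[13] S. Banach, "Über homogene Polynome in $(L^2)$," *Studia Math.*, vol. 7, 1938.

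[14] Y. Nesterov, "Accelerating the cubic regularization of Newton's method on convex problems," *Math. Program.*, vol. 112, 2008.

[15] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

[16] S. Ohta, "On the measure contraction property of metric measure spaces," *Comment. Math. Helv.*, vol. 82, 2007.

[17] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *Proc. ICML*, 2002.
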